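# Replicated Residual Ratio Thresholding: Support Recovery Without Knowing the Sparsity or the Noise Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rules for operating a support recovery algorithm at unknown sparsity usually calibrate a threshold to a presumed noise distribution and to the size of the dictionary. This article shows that neither calibration is needed. We run the algorithm on slightly perturbed copies of the data, keep the supports that are returned twice, and compare them by residual ratios with no correction for the dictionary size. If the signal is separated from competing sparse signals, the error probability is, up to a small remainder, at most that of the sparsity aware algorithm at an SNR lower by a factor $1+\epsilon$. The guarantee holds for every algorithm, every design matrix, any number of columns, and any sparsity up to half the number of measurements. The scale, covariance and shape of the noise may all be unknown. It need only satisfy a logarithmic Sobolev inequality and a smoothness bound. We prove that the trade-off between $\epsilon$ and the remainder is optimal up to constants, and that sub-Gaussian tails alone would not suffice.

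**Index Terms:** Compressive sensing, model selection, unknown noise distribution, hypercontractivity.

## I. Introduction

Many support recovery algorithms are well understood when they are told the number of nonzero coefficients. In practice that number is unknown, and the noise is seldom known to be white or Gaussian. Kallummil and Kalyani [1] asked for a single rule that operates such algorithms without signal or noise statistics and matches their sparsity aware performance. This article gives such a rule and determines what it must cost.

### A. Notations used

Matrices in $\mathbb R^{n\times L}$ are treated as vectors in $\mathbb R^N$, $N=nL$, with the Frobenius norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. The matrices $Z,Z_1,Z_2,\dots$ have i.i.d. $\mathcal N(0,1)$ entries and are independent of each other and of the data. We write $\mathrm{Ent}(h)=\mathbb E[h\log h]-\mathbb Eh\log\mathbb Eh$. A *level* is a number $2^i$ with $i\in\mathbb Z$. The letters $C,c$ denote positive universal constants, and $c_0=2^{-13}$.

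### B. Problem statement

We observe
$$Y=XB+W,$$
where $X\in\mathbb R^{n\times p}$ is a known, arbitrary matrix. The rows of $B\in\mathbb R^{p\times L}$ are grouped into blocks of size $l_b$, so each block has $b=l_bL$ entries. This covers the single measurement vector (SMV, $b=1$), multiple measurement vector (MMV, $l_b=1$) and block scenarios of [1].

A *support* is a set of blocks. The true support is $S$, and
$$k=|S|\le k_{\max}=\lfloor n/(2l_b)\rfloor .$$
The aim is to make $PE=\mathbb P(\hat S\ne S)$ small when $k$ and the law of $W$ are unknown.

The noise power is $\bar\sigma^2=\mathbb E\|W\|^2/N$. For a support $T$, let $P_T$ be the orthogonal projection of $\mathbb R^N$ onto the signals $XB'$ with $B'$ supported in $T$. Put
$$R_T(y)=y-P_Ty,\qquad s_T^2=\|R_T(Y)\|^2/N .$$
If $|T|\le k_{\max}$, then $P_T$ has rank at most $N/2$.

### C. Prior art

Residual ratio thresholding [2] and its generalization GRRT [1] compare successive residuals with Beta quantiles computed for white Gaussian noise. They need a nested sequence of supports. For subspace pursuit (SP) and CoSaMP, [1] leaves the required conditions open. The proof of [1, Theorem 1] also treats the noise as Gaussian after conditioning on supports that were selected using that noise. This step is not justified there, and we do not use that theorem.

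Extended information criteria [3]–[5] and the penalized methods surveyed in [6] handle selection by a union bound over supports, which brings in $\log p$. Such methods cannot adapt to both unknown sparsity and unknown variance in prediction when $k\log(p/k)\gg n$, since no method can [7]. Ndaoud and Tsybakov [8] construct adaptive selectors of optimal order for random designs with $n\gtrsim k\log(p/k)$. Gao and Stoev [9] find sharp recovery boundaries under dependent noise for $X=I$. These results concern particular estimators or designs. They do not compare an oblivious rule with an arbitrary given algorithm.

Adding noise to the response has been used for tuning [10] and for inference after selection [11], [12]. Gaussian data with known covariance can be split exactly into independent parts, one for selecting and one for testing. For unknown i.i.d. noise, [12] proves an asymptotic version that needs an accurate variance estimate and conditions on the selection event. The corrections in [13] require a selection algorithm that is provably stable in advance. Agreement between perturbed runs is the basis of stability selection [14], [15] and of the tuning rule in [16], whose recovery or error guarantees use assumptions on the underlying selector.

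Our key step adapts the argument by which Bogdanov and Mossel [17] bound the probability that two parties agree on a random string. It is close in spirit to the principle that replicable algorithms generalize [18]. We prove the hypercontractive inequality that it needs by the method of Gross [19]; related contraction results for the heat flow appear in [20], [21]. Choosing the smallest unrejected model follows Lepski [22].

### D. Contributions of this article

We propose replicated residual ratio thresholding (ReRRT) and prove a finite sample oracle inequality for it (Theorem 3). To our knowledge, it is the first guarantee with the following properties.

1. It applies to arbitrary algorithms under correlated, heteroscedastic and non-Gaussian noise of unknown law.
2. Neither the thresholds nor the remainder involve $p$. No condition such as $n\gtrsim k\log p$ is needed.
3. The loss in SNR vanishes and the leading constant tends to one. The sharp recovery threshold of an algorithm is therefore inherited, even when nobody has computed it (Corollaries 1–3).

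Theorem 4 gives a matching lower bound. Theorem 5 shows that the main hypotheses are needed, and that information criteria fail in cases where ReRRT succeeds.

### E. Outline of this article

Section II describes the algorithms and the noise. Section III develops ReRRT. Section IV proves lower bounds, and Section V treats the hyper-parameters. The longer proofs are in the appendices.

## II. Algorithms, noise and separation

### A. Algorithms and their benchmark

An *algorithm* is a family of measurable maps $\mathcal A_0,\dots,\mathcal A_{k_{\max}}$, where $\mathcal A_j(y)$ is either a support of size $j$ or no output. Examples are $j$ steps of orthogonal matching pursuit (OMP) or its MMV and block versions, SP or CoSaMP with input $j$, the first LASSO support of size $j$, and exhaustive search. Nothing is assumed about $\mathcal A_j$ for $j\ne k$.

We allow a bank of $J\ge1$ algorithms. A method with a noise dependent tuning parameter enters the bank once for each value on a grid. The benchmark is
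$$\overline{PE}_\epsilon=\min_{\mathcal A\text{ in the bank}}\ \sup_{0<v\le\epsilon\bar\sigma^2}\ \mathbb P\big(\mathcal A_k(Y+\sqrt v\,Z)\ne S\big).\tag{1}$$
This is the error of the best algorithm when it is told $k$ and the noise power is raised by a factor of at most $1+\epsilon$.

### B. Noise model

The noise has mean zero and density $e^{-V}$ with $V\in C^2(\mathbb R^N)$. For some unknown $\sigma_0,\sigma>0$ it satisfies:

**N1)** $\nabla^2V\preceq\sigma_0^{-2}I$.

**N2)** $\mathrm{Ent}\big(h(W)^2\big)\le2\sigma^2\,\mathbb E\|\nabla h(W)\|^2$ for all smooth $h$.

We call $\kappa=\sigma^2/\sigma_0^2$ the condition number of the noise. The following laws qualify, with $\kappa$ independent of the dimension [23], [24]:

- Gaussian noise with any correlation across rows and columns, where $\kappa$ is the condition number of the covariance;
- centred densities with $\sigma^{-2}I\preceq\nabla^2V\preceq\sigma_0^{-2}I$;
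- i.i.d. entries, each the sum of a centred bounded interference and an independent Gaussian;
- images of these under well conditioned invertible linear maps.

**Lemma 1.** *Under N1)–N2):*

1. *Every 1-Lipschitz $g$ satisfies $\operatorname{Var}g(W)\le\sigma^2$ and $\mathbb P(g(W)\ge\mathbb Eg(W)+t)\le e^{-t^2/(2\sigma^2)}$ for $t\ge0$.*
2. *$\mathbb E\,e^{\langle u,\nabla V(W)\rangle}\le e^{\|u\|^2/(2\sigma_0^2)}$ for all $u$.*
3. *$\sigma_0^2I\preceq\operatorname{Cov}(W)\preceq\sigma^2I$. In particular, $\sigma_0\le\bar\sigma\le\sigma$.*

*Proof.* These facts are known. See Appendix A. ∎

### C. Separation

An algorithm that is told $k$ never has to rule out a smaller support. An oblivious rule must do so. Define
$$\Delta^2=\min_{T\ne S,\ |T|\le k}\ \frac{\|R_T(XB)\|^2}{b\,|S\setminus T|\,\bar\sigma^2},\tag{2}$$
with $\Delta=\infty$ if $k=0$. This is the unexplained signal energy per omitted coefficient, in units of the noise power.

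Suppose $\|Xu\|^2\ge\phi\|u\|^2$ for every $u$ with at most $2k$ nonzero blocks, as under a restricted isometry condition. If $B_{\min}$ is the smallest norm of a nonzero block of $B$, then
$$\Delta^2\ge\phi B_{\min}^2/(b\bar\sigma^2).\tag{3}$$
In SMV, a union bound over supports needs $\Delta^2$ of order $\log p$. We will need only a large constant.

## III. Replicated residual ratio thresholding

### A. Behaviour of replicated supports

Write $Y_i^v=Y+\sqrt v\,Z_i$. A support chosen from the data can fit the noise far better than a fixed support. The next theorem shows that such a support is unlikely to be chosen twice.

**Theorem 1.** *Assume N2). Fix $j$ and $v>0$. For each support $T$ of size $j$, let $E_T\subseteq\mathbb R^N$ satisfy $\mathbb P(W\in E_T)\le\eta$. Then*
$$\mathbb P\big(\exists T:\ \mathcal A_j(Y_1^v)=\mathcal A_j(Y_2^v)=T,\ W\in E_T\big)\le\eta^{\,v/(2\sigma^2+v)}.$$

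*Proof.* See Appendix B. ∎

Thus a tail bound for a fixed support transfers to a support that is returned twice. Only the exponent changes, and the number of supports plays no role.

The bound is useful when $v$ is not too small relative to $\sigma^2$, which is unknown. We therefore tie $v$ to the residual of the candidate itself. A level $v$ *matches* $T$ if
$$v\le\epsilon s_T^2\le8v.\tag{4}$$
This creates a difficulty. When $j\log(p/j)\gg n$, a spurious support of size $j$ can have $s_T\ll\sigma$, and it is then tested with a tiny perturbation. Theorem 2 shows that it still fails to replicate, at all small levels simultaneously.

**Theorem 2.** *Assume N1), and fix $j\le k_{\max}$ and $0<\epsilon\le1/16$. With probability at least $1-32e^{-c_0\epsilon N/4}$, there is no level $v\le c_0\epsilon\sigma_0^2$ and support $T$ such that $\mathcal A_j(Y_1^v)=\mathcal A_j(Y_2^v)=T$ and $v$ matches $T$.*

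*Proof.* See Appendix C. ∎

### B. ReRRT and exact support recovery guarantees

For two supports, not necessarily nested, define the residual ratio
$$RR(T,U)=\frac{\|R_T(Y)\|^2-\|R_{T\cup U}(Y)\|^2}{\|R_U(Y)\|^2}.$$

**TABLE I: ReRRT**

> **Input:** $Y$, $X$, a bank of algorithms, $\epsilon\in(0,1/16]$, $\tau>0$ and an integer $M\ge2$.
>
> **Step 1:** Draw $Z_1,\dots,Z_M$. Compute $\mathcal A_j(Y_i^v)$ for each algorithm, each $j\le k_{\max}$, each level $v$ and each $i\le M$.
>
> **Step 2:** Call $T$ *replicated* if some algorithm returns $T$ in at least two of its $M$ runs at one level that matches $T$.
>
> **Step 3:** A replicated $U$ *refutes* $T\ne U$ if $|U|\ge|T|$ and $RR(T,U)>\tau\,l_b|U\setminus T|/n$.
>
> **Output:** A smallest replicated support that is not refuted, or $\emptyset$ if there is none.

Section V-A explains how to restrict Step 1 to finitely many levels. The rule uses none of $k$, $\sigma$, $\sigma_0$ or $V$.

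**Theorem 3.** *Let $X$, $B$ and the bank be arbitrary, with $k\le k_{\max}$. Let $W$ satisfy N1)–N2). If $C\kappa\le\tau\le\Delta^2/8$, then ReRRT satisfies*
$$PE\le\frac M{M-1}\,\overline{PE}_\epsilon+CJM^2\Big[\exp\Big(-\frac{c\,\epsilon\tau\,l_bL}{\kappa^2}\Big)+n\exp\Big(-\frac{c\,\epsilon nL}{\kappa}\Big)\Big].\tag{5}$$

*Proof.* See Appendix D. ∎

**Remark 1.** Take SMV with bounded $J$, $M$ and $\kappa$, and let $\tau=\Delta^2/8$. The remainder is below $\alpha\le1/2$ once $\epsilon$ is a suitable multiple of
$$\frac{\log(1/\alpha)}{\Delta^2}+\frac{\log(n/\alpha)}{n}.\tag{6}$$
This bounds the relative increase in noise power that ReRRT pays.

**Remark 2.** ReRRT does not depend on the noise law, so (5) can be applied conditionally to mixtures of admissible laws and then averaged. This covers Gaussian noise with a random overall scale, such as multivariate $t$ noise.

## IV. Optimality

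The first term of (6) cannot be improved in order, even for white Gaussian noise of known variance.

**Theorem 4.** *Let $\Delta\ge18$ and $0<\epsilon\le1/32$. For all large $n$ there are a design with orthonormal columns and a finite set of SMV signals with separation $\Delta$ that have the following property. Under $\mathcal N(0,I)$ noise, every estimator has, at one of these signals,*
$$PE\ge2\,\overline{PE}_\epsilon+e^{-22-2\epsilon\Delta^2},$$
*where the benchmark is that of OMP.*

*Proof.* See Appendix E. ∎

For large $\Delta$ and $n$, Theorem 3 with $M=2$ gives $PE\le2\overline{PE}_\epsilon+Ce^{-c\epsilon\Delta^2}$ on the same problems. The best possible remainder is therefore exponential in $\epsilon\Delta^2$.

**Theorem 5.** *Take OMP, or its MMV version, as the algorithm, and let $\epsilon\le1/16$.*

1. *Separation of order $\kappa$ is necessary. Fix $0<\theta<\kappa-1$. As $L\to\infty$, there are families of MMV problems with Gaussian noise of condition number at most $\kappa$, $\Delta^2\ge\theta$ and $\overline{PE}_\epsilon\to0$, on which every estimator has worst case error at least $1/2-o(1)$.*
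2. *N2) cannot be replaced by sub-Gaussian tails. As $n\to\infty$, there are families of SMV problems with $\Delta^2\ge8\log n$ and $\overline{PE}_\epsilon\to0$, on which every estimator has worst case error at least $1/2$. Their noise satisfies N1) with $\sigma_0=1$ and $\mathbb Ee^{\langle u,W\rangle}\le e^{8\|u\|^2}$.*
3. *Penalties cannot replace replication. Fix $\kappa>1$. There are two sequences of SMV problems, with $X=I_n$ and Gaussian noise of condition number at most $\kappa$, on both of which ReRRT tuned as in Corollary 1 has $PE\to0$. For every deterministic penalty, minimizing $n\log s_T^2+\mathrm{pen}_n(|T|)$ along the OMP path has worst case error tending to one on these two problems.*

*Proof.* See Appendix E. ∎

## V. Choice of hyper-parameters

### A. Choice of levels

The proof of Theorem 3 controls false supports at all levels at once. For the true support it uses a single level $v^*\ge\epsilon\sigma_0^2/8$. This level matches $S$ outside an event already counted in (5). Step 1 may therefore use any set of levels, even a data dependent one, that contains $v^*$. There are two natural choices.

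- Descend from $\epsilon\|Y\|^2/N$ to the arithmetic precision. About $\log_2(8\|Y\|^2/(N\sigma_0^2))$ levels suffice, and further levels do not affect the bound.
- Use only the levels that match one of the unperturbed outputs $\mathcal A_j(Y)$. There are at most $4J(k_{\max}+1)$ of them, whatever the SNR. This adds at most $\min_{\mathcal A}\mathbb P(\mathcal A_k(Y)\ne S)$ to (5).

With either choice, a polynomial time algorithm remains polynomial time.

### B. Choice of $\epsilon$, $\tau$ and $M$

In this subsection $J$ and $\kappa$ stay bounded, by constants that the user need not know.

**Corollary 1.** *Let $\omega\to\infty$ with $\omega\le n$. Take $\epsilon=\min(\omega^{-1/3},1/16)$, $\tau=\omega^{2/3}$ and $M=2+\lfloor\log\omega\rfloor$. Uniformly over all problems with $\Delta^2\ge\omega$,*
$$PE\le\overline{PE}_\epsilon+o(1).$$

*Proof.* Eventually $C\kappa\le\tau\le\Delta^2/8$, $\epsilon\tau=\omega^{1/3}$ and $\epsilon n\ge n^{2/3}$. Apply (5). ∎

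The sequence $\omega$ may grow arbitrarily slowly. In the usual SMV setting, the success of the algorithm already implies the required separation.

**Corollary 2.** *Consider SMV problems with unit norm columns, $p\ge n\to\infty$, $1\le k\le n/2$, and $\phi$ in (3) bounded away from zero. Suppose that for some fixed $\epsilon'>0$ and some $a=a_n>0$, $\overline{PE}_{\epsilon'}\to0$ uniformly over signals with $k$ nonzero entries and $B_{\min}\ge a$. Then ReRRT with $\omega=\log\log n$ has $PE\to0$ uniformly over the same signals.*

*Proof.* Take $p-k+1\ge n/2$ signals with nonzero entries $a$ that share $k-1$ positions. Their means are at most $2a$ apart. By N1) and $\mathbb E\nabla V(W)=0$, the Kullback–Leibler divergence between shifts of $W$ that differ by $u$ is
$$\mathbb E[V(W+u)-V(W)]\le\|u\|^2/(2\sigma_0^2).$$
Fano's inequality gives $2a^2/\sigma_0^2\ge(1-o(1))\log n$. By (3), $\Delta^2\gtrsim\log n$, so Corollary 1 applies. ∎

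For larger separation, ReRRT matches the algorithm at exactly the same SNR.

**Corollary 3.** *Let $W$ be Gaussian with unknown covariance, and let $n\to\infty$. Take $\epsilon=N^{-2/3}$, $\tau=n^{3/4}$ and $M=1+\lceil N^{1/6}\rceil$. If $\Delta^2\ge8n^{3/4}$, then*
$$PE\le\min_{\mathcal A}\mathbb P(\mathcal A_k(Y)\ne S)+O(N^{-1/6}).$$

*Proof.* For $v\le\epsilon\bar\sigma^2$, the divergence of the law of $W+\sqrt vZ$ from that of $W$ is at most $N(\epsilon\kappa)^2/4$. By Pinsker's inequality, their total variation distance is $O(N^{-1/6})$. In (5) we have $\epsilon\tau b\ge N^{1/12}$ and $\epsilon N=N^{1/3}$. ∎

The guarantees for the OMP family in [1] assume $B_{\min}^2\ge4nL\bar\sigma^2$, which gives $\Delta^2\ge4\phi n/l_b$. That regime lies within Corollary 3 whenever $\phi/l_b$ is bounded below. The corollary applies equally to SP and CoSaMP.

## VI. Conclusions

A support that an algorithm returns twice under slight perturbation can be tested almost as if it had been fixed in advance. This lets any support recovery algorithm run without the sparsity or the noise law, at a cost in SNR that vanishes with the separation and does not depend on the dictionary size.

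The constants in our proofs are large and have not been optimized, and we report no simulations. We do not know whether the factor $\kappa^2$ in (5) is optimal. The benchmark concerns the algorithms in the bank, not a decoder that is told the noise covariance. Independent noise with tails heavier than Gaussian is not covered.

## Appendix A: Proof of Lemma 1

Statement 1 consists of the Poincaré inequality and Herbst's bound, both standard consequences of N2) [23, Chapter 5]. The Poincaré inequality also gives the upper bound in statement 3.

By N1),
$$V(w+u)\le V(w)+\langle\nabla V(w),u\rangle+\|u\|^2/(2\sigma_0^2).\tag{7}$$
Hence
$$1=\int e^{-V(w-u)}dw\ge e^{-\|u\|^2/(2\sigma_0^2)}\,\mathbb Ee^{\langle u,\nabla V(W)\rangle},$$
which is statement 2. Expanding at $u=0$ gives $\mathbb E\nabla V(W)=0$ and $\mathbb E\langle u,\nabla V(W)\rangle^2\le\|u\|^2/\sigma_0^2$.

Integration by parts gives $\mathbb E[\langle u,W\rangle\langle u,\nabla V(W)\rangle]=\|u\|^2$. The Cauchy–Schwarz inequality then yields $\mathbb E\langle u,W\rangle^2\ge\sigma_0^2\|u\|^2$. ∎

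## Appendix B: Proof of Theorem 1

**Step 1: hypercontractivity.** Let $g\ge0$ be bounded and measurable. Put $u_t(w)=\mathbb Eg(w+\sqrt{v-t}\,Z)$ for $0\le t<v$, and $r=2+v/\sigma^2$. We claim that
$$\big(\mathbb E\,u_0(W)^r\big)^{2/r}\le\mathbb E\,g(W+\sqrt vZ)^2.\tag{8}$$

By adding a constant and letting it tend to zero, we may assume $\inf g>0$. Then $u_t$ is smooth and bounded away from zero. Its derivatives are bounded for $t$ in compact subsets of $[0,v)$, which justifies the differentiations below.

Let $W_t$ be $W$ plus an independent standard Brownian motion at time $t$, and let $U_t=u_t(W_t)$. This is a martingale with terminal value $g(W_v)$. For fixed $q>1$, Itô's formula gives
$$\frac d{dt}\mathbb EU_t^q=\frac{q(q-1)}2\,I_t,\qquad I_t=\mathbb E\big[U_t^{q-2}\|\nabla u_t(W_t)\|^2\big].$$
By tensorization of N2) with the Gaussian logarithmic Sobolev inequality, $W_t$ satisfies N2) with $\sigma^2+t$ in place of $\sigma^2$. Applied to $u_t^{q/2}$, this gives
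$$\mathrm{Ent}(U_t^q)\le(\sigma^2+t)\,q^2I_t/2 .$$

Now let $q=q(t)=1+(\sigma^2+v)/(\sigma^2+t)$, so that $q'=-(q-1)/(\sigma^2+t)$. Then
$$\frac d{dt}\Big(\frac1q\log\mathbb EU_t^q\Big)=\frac1{\mathbb EU_t^q}\Big[\frac{q'}{q^2}\mathrm{Ent}(U_t^q)+\frac{q-1}2I_t\Big]\ge0 .$$
We have $q(0)=r$ and $q(t)\to2$ as $t\uparrow v$. Also $\mathbb EU_t^q\le\mathbb Eg(W_v)^q$ by Jensen's inequality. This proves (8).

**Step 2: summation over supports.** Let $g_T(w)=\mathbf 1\{\mathcal A_j(XB+w)=T\}$ and $\psi_T(w)=\mathbb Eg_T(w+\sqrt vZ)$. The two runs are independent given $W$. By Hölder's inequality and (8), the probability in question is
$$\sum_T\mathbb E\big[\psi_T(W)^2\mathbf 1_{E_T}(W)\big]\le\eta^{1-2/r}\sum_T\big(\mathbb E\psi_T(W)^r\big)^{2/r}\le\eta^{1-2/r}\sum_T\mathbb P\big(\mathcal A_j(Y_1^v)=T\big).$$
The last sum is at most one, and $1-2/r=v/(2\sigma^2+v)$. ∎

## Appendix C: Proof of Theorem 2

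Gaussian noise almost always moves a point away from a nearby fixed subspace. We apply this fact to the step from $Y$ to $Y_2^v$, and also to the reversed step.

**Step 1: a fixed subspace.** Fix $T$ with $|T|\le k_{\max}$ and $y$ with $\|R_T(y)\|^2\le16Nv/\epsilon$. Then
$$\mathbb P\big(\|R_T(y+\sqrt vZ)\|\le\|R_T(y)\|\big)\le\vartheta:=2e^{-4c_0\epsilon N}.\tag{9}$$
To see this, note that $\|R_T(Z)\|^2$ is chi-squared with $\nu\ge N/2$ degrees of freedom. It is below $\nu/2$ with probability at most $e^{-\nu/16}$. Otherwise, the event in (9) forces $\langle R_T(y),Z\rangle\le-\sqrt v\,\nu/4$. This has probability at most
$$\exp\Big(-\frac{v\nu^2}{32\cdot16Nv/\epsilon}\Big)\le e^{-\epsilon N/2048}=e^{-4c_0\epsilon N}.$$

**Step 2: the density is nearly flat.** Let $f$ be the density of $Y$. Let $\mathcal G$ be the event that, for $i=1,2$,
$$\|Z_i\|\le2\sqrt N\quad\text{and}\quad\sigma_0\langle\nabla V(W),Z_i\rangle\le\sqrt{c_0\epsilon}\,N .$$
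By statement 2 of Lemma 1, which uses only N1), for $\lambda^2\le1/2$ we have
$$\mathbb Ee^{\lambda\sigma_0\langle\nabla V(W),Z\rangle}\le(1-\lambda^2)^{-N/2}\le e^{\lambda^2N}.$$
Chernoff's bound and Gaussian concentration give $\mathbb P(\mathcal G^c)\le2e^{-N/2}+2e^{-c_0\epsilon N/4}$. On $\mathcal G$, (7) shows that for all $v\le c_0\epsilon\sigma_0^2$ and $i=1,2$,
$$f(Y)\le e^{3c_0\epsilon N}f(Y_i^v).\tag{10}$$

**Step 3: the perturbed point nearly determines the level.** Let $D_v$ be the set of $y$ for which $\mathcal A_j(y)$ is a support $T$ satisfying
$$Nv/4\le\epsilon\|R_T(y)\|^2\le16Nv .$$
Each $y$ lies in $D_v$ for at most seven levels. Hence $\sum_v\int_{D_v}f\le7$.

Fix a level $v\le c_0\epsilon\sigma_0^2$. Let $\mathcal F_v$ be the event that $\mathcal G$ holds and both runs return the same support $T$, matched by $v$. On $\mathcal F_v$,
$$\|Y_i^v-Y\|\le2\sqrt{Nv}\le\tfrac12\sqrt{Nv/\epsilon}.$$
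Together with (4), this gives $Y_1^v,Y_2^v\in D_v$. We split $\mathcal F_v$ into two cases, writing $\gamma_v$ for the $\mathcal N(0,vI)$ density.

*Case 1: $\|R_T(Y)\|\le\|R_T(Y_2^v)\|$.* Use $T=\mathcal A_j(Y_2^v)$. By (10), the probability of this case is at most
$$e^{3c_0\epsilon N}\int_{D_v}f(y')\int\gamma_v(y-y')\,\mathbf 1\big\{\|R_{\mathcal A_j(y')}(y)\|\le\|R_{\mathcal A_j(y')}(y')\|\big\}\,dy\,dy' .$$
The support is fixed in the inner integral, so that integral is at most $\vartheta$ by (9).

*Case 2: $\|R_T(Y_2^v)\|<\|R_T(Y)\|$.* Use $T=\mathcal A_j(Y_1^v)$. Given $(Y,Y_1^v)$ for which (4) holds, this inequality has probability at most $\vartheta$ by (9). Moreover, the probability that $Y_1^v\in D_v$ and (10) holds for $i=1$ is at most
$$e^{3c_0\epsilon N}\int_{D_v}f(y')\int\gamma_v(y-y')\,dy\,dy'=e^{3c_0\epsilon N}\int_{D_v}f .$$

Thus $\mathbb P(\mathcal F_v)\le2\vartheta e^{3c_0\epsilon N}\int_{D_v}f$. The sum over levels is at most $28e^{-c_0\epsilon N}$. Adding $\mathbb P(\mathcal G^c)$ proves the theorem. ∎

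## Appendix D: Proof of Theorem 3

Put
$$h_0=\frac{c_0\tau}\kappa,\qquad w_0=\frac{c_0\epsilon}\kappa,\qquad x=\frac{b\,h_0w_0}{48}.$$
Take $C\ge8/c_0$, so that $h_0\ge8$. We may assume $x\ge1$ and $N\ge250\kappa$, since otherwise (5) is trivial for suitable $C$ and $c$.

**Step 1: the true support is replicated.** Let $\rho^2=\mathbb Es_S^2$. By Lemma 1, $\sigma_0^2/2\le\rho^2\le\bar\sigma^2$. The variable $\|R_S(Y)\|=\|R_S(W)\|$ is a 1-Lipschitz function of $W$. Its mean lies between $\sqrt N\rho-\sigma$ and $\sqrt N\rho$, and $\sigma\le0.09\sqrt N\rho$. Lemma 1 with $t=0.2\sqrt N\rho$ shows that the event
$$\mathcal E_0=\{\rho^2/2\le s_S^2\le2\rho^2\}$$
fails with probability at most $2e^{-N/(100\kappa)}$.

Let $v^*$ be the level in $(\epsilon\rho^2/4,\epsilon\rho^2/2]$. It is deterministic, it is at most $\epsilon\bar\sigma^2$, and it matches $S$ on $\mathcal E_0$.

Let $\mathcal E_1$ be the event that the minimizing algorithm in (1) returns $S$ at least twice at level $v^*$. The expected number of its $M$ runs that miss $S$ is at most $M\,\overline{PE}_\epsilon$. Markov's inequality gives
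$$\mathbb P(\mathcal E_1^c)\le\frac M{M-1}\overline{PE}_\epsilon .$$
On $\mathcal E_0\cap\mathcal E_1$, the support $S$ is replicated.

**Step 2: small levels produce nothing.** Let $\mathcal E_2$ be the event that no support is replicated at a level $v\le c_0\epsilon\sigma_0^2$. Apply Theorem 2 to each algorithm, size and pair of runs. This gives
$$\mathbb P(\mathcal E_2^c)\le32J\tbinom M2(k_{\max}+1)\,e^{-c_0\epsilon N/4}.$$

**Step 3: replicated supports do not fit the noise.** For $T\ne S$, put
$$m_T=\max(|S\setminus T|,|T\setminus S|),\qquad Q_T=P_{S\cup T}-P_{S\cap T}.$$
Then $Q_T$ is an orthogonal projection of rank at most $2bm_T$, so $\mathbb E\|Q_TW\|\le\sigma\sqrt{2bm_T}$. By Lemma 1, for $h\ge8$,
$$\mathbb P\big(\|Q_TW\|^2\ge h\,b\,m_T\sigma^2\big)\le e^{-hbm_T/8}.\tag{11}$$

Let $\mathcal E_3$ be the event that every $T\ne S$ replicated at a level $v>c_0\epsilon\sigma_0^2$ satisfies
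$$\|Q_TW\|^2<b\,m_T\max(c_0\tau\sigma_0^2,\ v).\tag{12}$$

Fix an algorithm, a pair of runs, a size $j$ and a level $v=w\sigma^2$ with $w>w_0$. Every $T\ne S$ of size $j$ has $m_T\ge d_j:=\max(1,|j-k|)$. Apply Theorem 1, with $E_S=\emptyset$ and with $E_T$ the set where (12) fails. By (11) with $h=\max(h_0,w)$, the failure probability is at most
$$\exp\big(-b\,d_j\max(h_0,w)\min(1,w)/24\big).$$

The levels with $w_0<w\le1$ contribute at most
$$\sum_{i\ge0}e^{-2^{i+1}d_jx}\le e^{-d_jx}.$$
For $w>1$, use $\max(h_0,w)\ge(h_0+w)/2$. These levels contribute at most
$$e^{-d_jx}\sum_{i\ge0}e^{-2^i/48}\le6e^{-d_jx}.$$
Summing over sizes, pairs and algorithms gives $\mathbb P(\mathcal E_3^c)\le30J\binom M2e^{-x}$.

**Step 4: the output is $S$.** Assume $\mathcal E_0,\dots,\mathcal E_3$. Let $T\ne S$ be replicated at level $v$. Then $v>c_0\epsilon\sigma_0^2$ and (12) holds.

*Case 1: $|T|\ge k$.* Here $m_T=|T\setminus S|$. The projection $P_{S\cup T}-P_S$ annihilates $XB$, and its range lies in that of $Q_T$. If $T$ refuted $S$, then by (4)
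$$\|Q_TW\|^2\ge\|(P_{S\cup T}-P_S)Y\|^2>\tau b\,m_Ts_T^2\ge b\,m_T\,\tau v/\epsilon .$$
Since $\tau v/\epsilon\ge\max(c_0\tau\sigma_0^2,v)$, this contradicts (12). So $T$ does not refute $S$.

*Case 2: $|T|\le k$.* Here $m_T=|S\setminus T|$. Let $\Pi=P_{S\cup T}-P_T$. Its range lies in that of $Q_T$, and $\Pi XB=R_T(XB)$. Suppose that $S$ does not refute $T$. Then
$$\|\Pi Y\|^2\le\tau b\,m_Ts_S^2\le2\tau b\,m_T\bar\sigma^2 .$$
By (2), $\|\Pi XB\|^2\ge8\tau b\,m_T\bar\sigma^2$. The triangle inequality gives
$$\|Q_TW\|^2\ge\|\Pi W\|^2\ge2\tau b\,m_T\bar\sigma^2 .$$
On the other hand,
$$Ns_T^2=\|R_{S\cup T}(Y)\|^2+\|\Pi Y\|^2\le2N\bar\sigma^2+\tau N\bar\sigma^2,$$
because $bm_T\le N/2$. Hence $v\le\epsilon s_T^2\le2\tau\bar\sigma^2$. Also $c_0\tau\sigma_0^2\le2\tau\bar\sigma^2$. This contradicts (12), so $S$ refutes $T$.

Thus $S$ is replicated and unrefuted, and it refutes every other replicated support of size at most $k$. The output is $S$. Adding the four failure probabilities gives (5). ∎

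## Appendix E: Proofs of Theorems 4 and 5

For the designs below, OMP with input $j$ selects the $j$ largest entries of $X^{\mathsf T}Y$ in absolute value, or the $j$ largest rows in MMV. For $j=0$ it returns $\emptyset$.

### Proof of Theorem 4

Let $Q$ be the standard normal tail function, $t=\Delta/2\ge9$ and $q_0=e^{-19-8\epsilon t^2}$. Then $Q(t)\le\frac12e^{-t^2/2}\le q_0/2$. Put
$$K=\lfloor q_0/Q(t)\rfloor\ge2,\qquad q=KQ(t)\in[q_0/2,q_0].$$
Let $X$ consist of the first $2K-1$ columns of $I_n$, where $n\ge2K$. The signals have $K-1$ or $K$ entries equal to $\Delta$, and zeros elsewhere. Each has separation $\Delta$.

Under the uniform prior on these signals, maximum likelihood minimizes the average error. If $|S|=K-1$, it errs whenever one of the $K$ inactive coordinates exceeds $t$. If $|S|=K$, it errs whenever one of the $K$ active coordinates is below $t$. So every estimator has, at some signal,
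$$PE\ge1-e^{-q}\ge0.9q.\tag{13}$$

Now run OMP with the correct sparsity and noise standard deviation $s\in[1,\sqrt{1+\epsilon}]$. Put $z=\epsilon t+4/t<t$. An error requires one of three events:

- an inactive magnitude exceeds $t+z$;
- an active magnitude is below $t-z$;
- some inactive magnitude is at least $t-z$, and some active magnitude is at most $t+z$.

By independence, the error probability is at most
$$3KQ\Big(\frac{t+z}s\Big)+2K^2Q\Big(\frac{t-z}s\Big)^2 .$$
Since $1/s\ge1-\epsilon/2$, the two arguments are at least $t+4/t$ and $t-2\epsilon t-4/t>0$. The normal hazard rate at $u\ge0$ lies in $[u,u+1]$. Hence $Q(t+y)\le Q(t)e^{-ty}$ and $Q(t-y)\le Q(t)e^{2ty}$ for $0\le y\le t$. It follows that
$$\overline{PE}_\epsilon\le3e^{-4}q+2q^2e^{8\epsilon t^2+16}\le(3e^{-4}+2e^{-3})q\le0.16q .$$
With (13), $PE-2\overline{PE}_\epsilon\ge q/2\ge q_0/4\ge e^{-22-2\epsilon\Delta^2}$. ∎

### Proof of Theorem 5

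*Statement 1.* Let $X=I_2$ and $l_b=1$. In the first problem, $B=0$ and the noise entries are independent Gaussians, with variance $\kappa$ in row one and variance $1$ in row two. In the second, the noise is white with unit variance, row one of $B$ is drawn from $\mathcal N(0,(\kappa-1)I_L)$, and row two is zero.

The data have the same law in both problems, and the supports differ. The two average errors of any estimator therefore sum to at least one. With probability tending to one, the random signal has energy at least $\theta L$, so that $\Delta^2\ge\theta$. For all such signals, Chebyshev's inequality shows that the larger row is the correct one with probability tending uniformly to one, also after the added noise.

*Statement 2.* Let $X=I_n$ and $a^2=8\log n$. Let $\xi$ be uniform on $\{\pm ae_1,\dots,\pm ae_n\}$, and let $G$ be an independent standard Gaussian vector. The problems $(B,W)=(0,G+\xi)$ and $(B,W)=(\xi,G)$ give the same data and different supports, so their average errors sum to at least one. In the second, $\Delta^2=8\log n$. Its benchmark tends to zero because $8>2(1+\epsilon)$.

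The density of $G+\xi$ satisfies $\nabla^2V(w)=I-\operatorname{Cov}(\xi\mid G+\xi=w)\preceq I$. The function $y\mapsto\cosh\sqrt y-1$ is superadditive, and $\cosh y-1\le y^2e^y/2$ for $y\ge0$. Using also $a\|u\|\le\frac12\log n+4\|u\|^2$, we get
$$\mathbb Ee^{\langle u,\xi\rangle}\le1+\frac{\cosh(a\|u\|)-1}n\le1+\frac{4\log n}{\sqrt n}\|u\|^2e^{4\|u\|^2}\le e^{7\|u\|^2}.$$
Multiplying by $\mathbb Ee^{\langle u,G\rangle}=e^{\|u\|^2/2}$ gives the stated bound.

*Statement 3.* Fix $1<\theta<\kappa$. In the first problem, $B=0$ and the independent Gaussian noise entries have variance $\kappa$ on $\lceil n/\log n\rceil$ coordinates and variance $1$ elsewhere. In the second, the noise is white with unit variance and $B=\sqrt{2\theta\log n}\,e_1$. Both benchmarks tend to zero when $\epsilon\to0$. Corollary 1 with $\omega=\log\log n$ gives $PE\to0$ in both.

Let $T_1$ be the first OMP support. In both problems $\|Y\|^2/n\to1$ in probability, so
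$$n\log(s_\emptyset^2/s_{T_1}^2)=(1+o_P(1))\max_iY_i^2 .$$
This equals $(2\kappa+o_P(1))\log n$ in the first problem and $(2\theta+o_P(1))\log n$ in the second.

If $\mathrm{pen}_n(1)-\mathrm{pen}_n(0)\le(\kappa+\theta)\log n$, the criterion prefers $T_1$ to the true support $\emptyset$ in the first problem. Otherwise it prefers $\emptyset$ to $T_1$, the only candidate of the correct size, in the second. Either way it fails with probability $1-o(1)$. ∎
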